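\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bpara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Smp}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Sparse Sampling with Band-Filling Kernels in Fractional Fourier Domain:\\
$(2+o(1))K$ Samples for $K$ Spikes on a Known Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse sampling theory aims to recover $K$ spikes from about $2K$ low-pass samples. For non-periodic signals, exact guarantees of this size have relied on kernels with special structure. In the fractional Fourier transform (FrFT) domain, the known time-domain guarantee covers sums of $M$ shifted sincs and requires $2KM$ samples. We show that such structure is unnecessary. We consider spikes with complex amplitudes and no minimum separation in a known interval, sampled at or above the Nyquist rate of the kernel in a window centered on that interval.

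First, call a kernel band-filling if its spectrum is non-zero almost everywhere on finitely many bands and zero elsewhere. For a fixed band-filling kernel and a fixed interval, $(2+o(1))K$ samples determine the spikes, and the factor $2$ is optimal. The count is explicit when the spectral phase has bounded variation. For every non-zero bandlimited kernel of finite energy, $O(K)$ samples suffice, but no constant serves all kernels.

Second, for band-filling kernels and large $K$, we give a globally convergent recovery algorithm that uses $(2+\epsilon)K$ samples. For these kernels we also estimate the Cram\'er--Rao bound of any number of spikes. The estimate is tight up to a factor $C^K$ when the chirped amplitudes share a phase.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ondon} \cite{Condon} embedded the Fourier transform in a continuous group, whose elements are now called fractional Fourier transforms (FrFT). For an order $\theta\notin\pi\mathbb Z$, the FrFT is, up to a constant,
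\[
\widehat f_\theta(\omega)=\xi_\theta(\omega)\int f(t)\,\xi_\theta(t)\,e^{-i\omega t/\sin\theta}\,dt,
\qquad \xi_\theta(t)=e^{it^2\cot\theta/2}.
\]
Thus $f$ is FrFT-bandlimited exactly when $\xi_\theta f$ is bandlimited in the usual sense, and Shannon's theorem carries over \cite{Xia}. That theorem accepts every bandlimited function and uses infinitely many samples. Its counterpart for sparse signals should use finitely many: $K$ spikes have $2K$ parameters, so about $2K$ samples ought to be enough \cite{VMB}. Work toward this goal has followed two lines.

\bpara{$\diamond$ Transform-Domain Recovery.} The samples are converted into Fourier coefficients or moments of the spikes, and Prony's method is applied. The conversion is exact for periodic signals \cite{VMB} and for specially designed kernels of compact support \cite{DVB,Tur}. The FrFT methods of \cite{BM,BE} expand the spikes in a series on their support, which amounts to periodizing them. For other kernels the conversion is approximate \cite{UBD}, and the error appears as spectral leakage.

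\bpara{$\diamond$ Time-Domain Recovery.} Leakage is avoided by using an identity that the kernel satisfies. Such identities are classical for the sinc and the Gaussian \cite{VMB}. Pavl\'{\i}\v{c}ek and Bhandari extended the sinc identity as follows.

\begin{theorem}[Sums of Sincs \cite{PB}]\label{thm:pb}
Let the kernel be $\xi_\theta^*\psi_M$, where $\psi_M(t)=\sum_{m=0}^{M-1}p_m\sinc(t/T-m)\not\equiv0$. Then $2KM$ consecutive samples with spacing $T$ determine $K$ spikes located off the sampling grid.
\end{theorem}

The off-grid condition is implicit in \cite{PB}. Without it, a spike on the grid and far from the window produces only zero samples.

Other guarantees from finitely many samples assume positive amplitudes and a determinantal condition on the kernel \cite{SRR}, or separated spikes and specific kernels \cite{BFG}. For analytic kernels, Sontag's theorem \cite{Sontag} gives uniqueness from $O(K)$ \emph{generically placed} samples, but says nothing about a prescribed grid.

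\bpara{Motivation and Contributions.} The kernel of an instrument is usually measured rather than designed. This leaves two gaps.
\begin{itemize}
\item A general bandlimited kernel is an infinite sum of sincs, and Theorem~\ref{thm:pb} becomes empty as $M\to\infty$. We know of no earlier result showing that $O(K)$ uniform samples determine all $K$-sparse signals on an interval for such a kernel, even when $\theta=\pi/2$.
\item The closed-form Cram\'er--Rao bound (CRB) of \cite{PB} concerns one spike, the sinc kernel and infinitely many samples. It does not tell us whether the few samples of a sampling theorem carry information about all $K$ spikes.
\end{itemize}
We address both for spikes in a known interval of $\tau$ Nyquist periods, sampled at or above the Nyquist rate in a centered window.
\begin{itemize}
\item For every band-filling kernel (Definition~\ref{def:kernel}) and fixed $\tau$, $(2+o(1))K$ samples suffice (Theorem~\ref{thm:main}). They may also be placed arbitrarily in a fixed bounded window (Corollary~\ref{cor:irregular}). The phase of the spectrum may be any measurable function, and its modulus need not be bounded below.
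\item If the spectral phase has variation $V<\infty$, then $2K+\tau+\min\{2K,\tau\}+V/\pi$ samples suffice (Theorem~\ref{thm:explicit}). For $\psi_M$ this gives at most $2K+M-1+2\tau$.
\item Every non-zero bandlimited kernel of finite energy admits a sampling theorem with $O(K+\tau)$ samples. For some kernels that are not band-filling, the constant must be large (Theorem~\ref{thm:all}).
\item For band-filling kernels and fixed $\tau$, we give a recovery algorithm for large $K$ (Theorem~\ref{thm:alg}) and CRB estimates for every $K$ (Theorem~\ref{thm:crb}).
\end{itemize}

Several of our tools are borrowed. Lemma~\ref{lem:phase} rests on Voorhoeve's complex Rolle theorem \cite{Voorhoeve,KY}. Lemma~\ref{lem:sign} is the Sturm--Hurwitz sign-change argument, in a form close to its use for complex measures by Baratchart, K\"ustner and Totik \cite{BKT}. The Tur\'an--Nazarov inequality \cite{Nazarov} was applied to Fourier-domain sampling in \cite{BSY}. The main new step is Lemma~\ref{lem:eq}, which builds a short equalizer for any spike train and so removes all regularity assumptions on the kernel.

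\section{Mathematical Preliminaries}

Let $I=[-\pi,\pi]$. We write $\|\cdot\|$ for the supremum norm on $I$, $\Var$ for total variation on $I$, and $|E|$ for Lebesgue measure. Constants $C$ may change from line to line. They never depend on $K$, $N$ or the signal.

\begin{definition}[Fractional Convolution \cite{Zayed}]
Up to a constant, which we drop, $f*_\theta g=\xi_\theta^*\cdot\big((\xi_\theta f)*(\xi_\theta g)\big)$.
\end{definition}

\begin{definition}[Kernels]\label{def:kernel}
A \emph{kernel} is a function $\xi_\theta^*\psi$ with
\[
\psi(t)=\int_I h(\omega)e^{i\omega t}\,d\omega,\qquad 0\neq h\in L^2(I).
\]
It is \emph{band-filling} if $\Sigma=\{h\neq0\}$ is, up to a null set, a finite union of intervals.
\end{definition}

Every non-zero FrFT-bandlimited function of finite energy is a kernel, once time is measured in Nyquist periods.

\begin{definition}[Exponential Polynomials]
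For an integer $L\ge1$ and $\tau\ge0$, let $\E(L,\tau)$ consist of the functions $\sum_kp_k(\omega)e^{i\lambda_k\omega}$ with polynomials $p_k$, real $|\lambda_k|\le\tau/2$, and $\sum_k(\deg p_k+1)\le L$. Set
\[
D=D(L,\tau)=L+\tau+\min\{L,\tau\}.
\]
\end{definition}

We use two known facts about a non-zero $f\in\E(L,\tau)$ \cite[Theorem~1.5 and Lemma~1.3]{Nazarov}. They pass from constant to polynomial $p_k$ by locally uniform limits.
\begin{itemize}
\item[(T)] For an interval $J$ and $E\subset J$ of positive measure, $\sup_J|f|\le(A_0|J|/|E|)^{L-1}\sup_E|f|$, with an absolute constant $A_0\ge1$. In particular, $|f|<x^{L-1}\sup_J|f|$ on a subset of $J$ of measure at most $A_0|J|x$.
\item[(Z)] $f$ has at most $L-1+\tau$ zeros in $(-\pi,\pi)$.
\end{itemize}

\bpara{Signal Model and Measurements.} The unknown signal is
\[
s(t)=\sum_{k=0}^{K-1}c_k\delta(t-t_k),\qquad c_k\in\mathbb C,\quad |t_k-t_\star|\le\tau/2,
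\]
where $t_\star$ and $\tau>0$ are known. The $t_k$ are distinct, and some $c_k$ may vanish. We observe $y=s*_\theta(\xi_\theta^*\psi)$. With $x_k=t_k-t_\star$ and $a_k=c_k\xi_\theta(t_k)$, removing the chirp gives
\begin{equation}\label{eq:u}
u(x):=(\xi_\theta y)(t_\star+x)=\int_Ih(\omega)W(\omega)e^{i\omega x}\,d\omega,\qquad
W(\omega)=\sum_ka_ke^{-i\omega x_k}.
\end{equation}
For $0<T\le1$, the $N$ \emph{samples} are $[\Smp W]_n=u\big((n-\tfrac{N-1}2)T\big)$, $0\le n<N$. The same formulas define $u$ and $\Smp W$ for every $W\in\E(L,\tau)$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\|\Smp W\|_2^2\le\frac{2\pi}T\int_I|hW|^2\le\frac{2\pi}T\|h\|_2^2\,\|W\|^2,
\end{equation}
and the first inequality is an equality if the whole infinite grid is sampled.

\bpara{Digital Filters.} Let $\T_d=\operatorname{span}\{e^{i(n-d/2)T\omega}:0\le n\le d\}$. If $Q\in\T_{N-1}$ has coefficients $q_n$, then
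\begin{equation}\label{eq:dual}
\Big|\int_IhWQ\Big|=\Big|\sum_nq_n[\Smp W]_n\Big|\le\|\Smp W\|_2\sup_{|\omega|\le\pi/T}|Q(\omega)|.
\end{equation}
For $T=0$ we let $\T_d$ be the polynomials of degree at most $d$. For all $T\in[0,1]$, $\T_d$ has dimension $d+1$ and is closed under conjugation on $\mathbb R$. Moreover,
\[
\T_d\T_e\subset\T_{d+e},\qquad\T_d\subset\T_{d+2},\qquad\T_d\subset\E(d+1,d).
\]
Put $\mathsf s(x)=\frac2T\sin\frac{Tx}2$, with $\mathsf s(x)=x$ if $T=0$. For real $a$, both $\mathsf s(\omega-a)$ and $\cos(T\omega/2)$ lie in $\T_1$. For $|x|<2\pi$, $\mathsf s(x)$ has the sign of $x$, and $2|\sin(x/2)|\le|\mathsf s(x)|\le|x|$.

\bpara{Problem Statement.} We seek the least $N$ for which the samples \emph{determine} $s$, meaning that different signals of the above form have different samples. Taking differences, it suffices to show that $\Smp W\neq0$ for all non-zero $W\in\E(2K,\tau)$.

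\section{Recovery Guarantees and Algorithm}

Our main result is the following.

\begin{theorem}[Sampling Criterion]\label{thm:main}
Let the kernel be band-filling and let $0<\epsilon\le1$. There is $N_0=N_0(h,\epsilon)$ such that, for all $K$, $\tau$ and $T\in(0,1]$,
\[
N\ge(1+\epsilon)\big(2K+\tau+\min\{2K,\tau\}\big)+N_0
\]
samples determine $s$. More generally, there is $C=C(h,\epsilon,T)$ such that $N\ge(1+\epsilon)D(L,\tau)+N_0$ implies
\begin{equation}\label{eq:stable}
\|\Smp W\|_2\ge C^{-D(L,\tau)}\|W\|\qquad\text{for all }W\in\E(L,\tau).
\end{equation}
\end{theorem}

No kernel does better than $2K$. If $N<2K$, some non-zero combination of $2K$ spikes has zero samples, and it is the difference of two $K$-sparse signals. For a band-filling kernel and fixed $\tau$, the optimal count is therefore $(2+o(1))K$. Since $N_0$ does not depend on $T$, we may take $T=\tau/N$. All samples then lie in the support interval, and their rate is asymptotic to the rate of innovation $2K/\tau$.

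The proof needs four lemmas, which hold for all $T\in[0,1]$ with constants independent of $T$.

\begin{lemma}[Growth]\label{lem:growth}
Let $J=[a,b]\subset I$ with $a<b$, and let $R\ge\pi$. Let $W\in\E(L,\tau)$, $Q\in\T_d$, $F=WQ$ and $n\ge L+\tau+d$.
\begin{enumerate}
\item[(i)] $\sup_{|\zeta|\le R}|W|\cdot\sup_{|\zeta|\le R}|Q|\le C^n\int_J|F|$, where $C=C(J,R)$.
\item[(ii)] The function $f(v)=F\big(\frac{a+b}2+\frac{b-a}2\cos v\big)\frac{b-a}2\sin v$ satisfies
\[
|f(v+iy)|\le Cn\,e^{Cn|y|}\int_J|F|\qquad(v\in\mathbb R,\ |y|\le1),
\]
where $C=C(J)$. In particular, $|F|\le Cn\,w_J\int_J|F|$ on $J$, where $w_J(\omega)=((\omega-a)(b-\omega))^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $F\not\equiv0$, and let $M(W)=\exp(|J|^{-1}\int_J\log|W|)$. Integrating the sublevel estimate in (T) gives $M(W)\ge(eA_0)^{1-L}\sup_J|W|$. By (T) on larger intervals, $|W(x)|\le(C|x\pm i|)^{L-1}\sup_J|W|$ for real $x$. The function $W(\zeta)e^{\pm i\tau\zeta/2}(\zeta\pm i)^{1-L}$ is bounded and analytic for $\pm\im\zeta\ge0$, so the maximum principle gives
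\[
\sup_{|\zeta|\le R}|W|\le C^{L+\tau}M(W).
\]
The same argument applies to $Q\in\E(d+1,d)$. Since $M(W)M(Q)=M(F)\le|J|^{-1}\int_J|F|$, (i) follows.

The function $f$ is entire and $2\pi$-periodic. By Hardy's convexity theorem, $m(y)=\int_0^{2\pi}|f(v+iy)|\,dv$ is log-convex. We have $m(0)=2\int_J|F|$, and $m(\pm2)\le C^nm(0)$ by (i). Hence $m(y)\le C^{n|y|/2}m(0)$ for $|y|\le2$. Averaging $f$ over a disc of radius $1/n$ gives (ii).
\end{proof}

\begin{lemma}[Phase of a Spike Train]\label{lem:phase}
Every non-zero $W\in\E(L,\tau)$ can be written as $W=|W|e^{i\varphi}$ on $I$ with $\Var\varphi\le\pi(D-1)$. Every non-zero $W\in\T_d$ can be so written with $\Var\varphi\le\pi d$.
\end{lemma}

\begin{proof}
As $D$ increases with $L$, we may assume that $W$ has exactly $L$ exponents $\lambda_1\le\dots\le\lambda_L$, counted with multiplicity. Put $W_0=W$ and $W_j=W_{j-1}'-i\lambda_jW_{j-1}$, so that $W_{L-1}=ce^{i\lambda_L\omega}$ with $c\ne0$. Suppose first that none of these functions vanishes on $I$, and that the same holds when the exponents are removed in decreasing order.

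Let $\varphi_j$ be a continuous argument of $W_j$, and let $\chi=\varphi_j-\varphi_{j-1}$. The imaginary part of $W_j/W_{j-1}$ is $\varphi_{j-1}'-\lambda_j=|W_j/W_{j-1}|\sin\chi$. Therefore, almost everywhere,
\[
|\varphi_{j-1}'-\lambda_j|=\sgn(\sin\chi)\,(\varphi_j'-\lambda_j-\chi')
\le|\varphi_j'-\lambda_j|-\frac d{d\omega}\operatorname{dist}(\chi,2\pi\mathbb Z).
\]
Integration gives $\int_I|\varphi_{j-1}'-\lambda_j|\le\int_I|\varphi_j'-\lambda_j|+\pi$. We chain these bounds, paying $2\pi(\lambda_{j+1}-\lambda_j)$ to replace $\lambda_j$ by $\lambda_{j+1}$ and $2\pi(\lambda_1+\tau/2)$ at the start. Since $\varphi_{L-1}'=\lambda_L$, the phase $\varphi=\varphi_0$ satisfies
\[
\int_I|\varphi'+\tau/2|\le\pi(L-1)+2\pi\tau .
\]
The decreasing order gives the same bound for $\int_I|\varphi'-\tau/2|$. Averaging the two, $\Var\varphi\le\pi(L-1+2\tau)$.

Next, by Banach's indicatrix theorem, $\Var\varphi$ is the integral over $\alpha\in[0,\pi)$ of the number of zeros of $\re(e^{i\alpha}W)$ in $(-\pi,\pi)$. This function lies in $\E(2L,\tau)$ and vanishes identically for at most one $\alpha$. By (Z), $\Var\varphi\le\pi(2L-1+\tau)$. The smaller of our two bounds is $\pi(D-1)$. If $W\in\T_d$, then $\re(e^{i\alpha}W)\in\T_d$ has at most $d$ zeros in $(-\pi,\pi)$, and $\Var\varphi\le\pi d$.

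In general, $W(\cdot+i\eta)$ lies in the same class and meets the non-vanishing assumption for all but finitely many $\eta\in(0,1)$. Let $\eta\to0$ and apply Helly's selection theorem to the phases.
\end{proof}

\begin{lemma}[Sign Matching]\label{lem:sign}
Let $\Var\varphi<\infty$. There is a measurable $\nu:[0,\pi)\to\{0,1,\dots,\infty\}$ with mean at most $(\Var\varphi)/\pi$ and the following property. For every integer $d\ge\nu(\alpha)$, some real $Q\in\T_d$ satisfies $Q\cos(\varphi+\alpha)>0$ at all but finitely many points of $I$.
\end{lemma}

\begin{proof}
Fill the jumps of $\varphi$ with linear pieces to get a continuous path of the same variation. Let $\nu(\alpha)$ count the visits of this path to $\pi/2-\alpha+\pi\mathbb Z$. By Banach's theorem, $\int_0^\pi\nu=\Var\varphi$. If $\nu(\alpha)$ is finite, at most $\nu(\alpha)$ points cut $I$ into open intervals on which $\cos(\varphi+\alpha)$ has a constant non-zero sign. Let $\omega_1,\dots,\omega_r$ be the interior points where the sign changes, and take $Q=\pm\cos^{d-r}(T\omega/2)\prod_j\mathsf s(\omega-\omega_j)$.
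\end{proof}

The next lemma builds a filter in three parts. About $D$ taps undo the phase of $W$, about $\epsilon D$ taps flatten its modulus, and a bounded number undo the kernel.

\begin{lemma}[Equalization]\label{lem:eq}
Let the kernel be band-filling and let $0<\epsilon\le1$. There are $N_0$ and $C$, depending only on $h$ and $\epsilon$, with the following property. For every non-zero $W\in\E(L,\tau)$ and either parity, there are an integer $d\le(1+\epsilon)D+N_0-1$ of that parity and $Q\in\T_d$ such that
\[
|WQ|\le C\ \text{ on }\Sigma,\qquad\Big|\int_IhWQ\Big|\ge1 .
\]
\end{lemma}

\begin{proof}
Take $\Sigma$ to be a disjoint union of $r$ compact intervals. Let $\mathcal B$ be the set of their endpoints, and let $w=w_J$ on each of them. Put $m=\lfloor\epsilon D/4\rfloor$.

\emph{Step 1: the modulus.} We claim that there is $A=A(\Sigma,\epsilon)$ such that, for every non-zero $G=WQ_1$ with $Q_1\in\T_{d_1}$ and $d_1\le3D$, some non-negative $P\in\T_{2m}$ satisfies
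\begin{equation}\label{eq:flat}
\int_\Sigma P|G|=1,\qquad P|G|\le Aw\ \text{ on }\Sigma .
\end{equation}
Let $U_0,\dots,U_m$ be an orthonormal basis of $\T_m$ in $L^2(\Sigma,|G|\,d\omega)$. Take the normalized Christoffel--Darboux sum $P=\frac1{m+1}\sum_j|U_j|^2$, for which the first condition is immediate. Given $\omega_0\in\Sigma$, some unit vector $U\in\T_m$ has $|U(\omega_0)|^2=(m+1)P(\omega_0)$. Lemma~\ref{lem:growth}(ii), applied to $G|U|^2$ with $n=5D$, gives
\[
(m+1)P(\omega_0)|G(\omega_0)|\le CD\,w(\omega_0).
\]
Since $m+1\ge\epsilon D/4$, the claim follows.

\emph{Step 2: the phase.} As $w$ is integrable, we can fix $\gamma=\gamma(\Sigma,\epsilon)\in(0,1)$ so that $A\int_Ew\le\frac14$ for every $E\subset\Sigma$ with $|E|\le8\pi\gamma/\epsilon$, and also for
\[
E=E_*=\Big\{\omega\in\Sigma:\prod_{b\in\mathcal B}4\sin^2\tfrac{\omega-b}2<\gamma\Big\}.
\]
Take $\varphi$ from Lemma~\ref{lem:phase} and $\nu$ from Lemma~\ref{lem:sign}, and draw $\alpha$ uniformly from $[0,\pi)$. The mean of $\nu(\alpha)$ is less than $D$. The set $E_\alpha=\{\omega\in\Sigma:|\cos(\varphi+\alpha)|<\gamma\}$ has mean measure at most $4\arcsin\gamma\le2\pi\gamma$. By Markov's inequality, the conditions
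\[
\nu(\alpha)\le(1+\epsilon/2)D\qquad\text{and}\qquad|E_\alpha|\le8\pi\gamma/\epsilon
\]
fail with probabilities at most $1-\epsilon/3$ and $\epsilon/4$, respectively. Fix $\alpha$ satisfying both.

Let $d_1\in\{\nu(\alpha),\nu(\alpha)+1\}$ have the required parity. Let $Q_1\in\T_{d_1}$ be $e^{i\alpha}$ times the filter of Lemma~\ref{lem:sign}. Then $G=WQ_1$ satisfies $\re G=|G|\,|\cos(\varphi+\alpha)|$ almost everywhere. Take $P$ from Step 1, and put
\[
Z=\prod_{b\in\mathcal B}\mathsf s(\omega-b)^2\in\T_{4r},\qquad F=ZPG .
\]
The bound $Z\le\prod_b(\omega-b)^2$ cancels the singularities of $w$, so $|F|\le A'$ on $\Sigma$ with $A'=A'(\Sigma,\epsilon)$. Also $\re F\ge0$ on $\Sigma$, and $\re F\ge\gamma^2P|G|$ on $\Sigma\setminus(E_\alpha\cup E_*)$. By \eqref{eq:flat}, the latter set carries at least half the mass of $P|G|$. Hence
\begin{equation}\label{eq:mean}
\re\int_\Sigma F\ge\gamma^2/2 .
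\end{equation}
Neither $A'$ nor $\gamma$ depends on $W$, $D$ or $T$.

\emph{Step 3: the kernel.} The function $\mathbf 1_\Sigma/h$ lies in $L^1(|h|\,d\omega)$. So there is a continuous $g_0$, compactly supported in $(-\pi,\pi)$, with $\int_\Sigma|g_0h-1|\le\gamma^2/(8A')$.

We can approximate $g_0$ uniformly on $I$, to any given accuracy, by some $g\in\T_{d_0}$ with $d_0$ even and independent of $T$. For $T$ below a small $T_0$, substitute $\sin(T\omega)/T$ (or $\omega$, if $T=0$) into a Weierstrass polynomial for $g_0$. For $T\in[T_0,1]$, use Fej\'er means of the $2\pi/T$-periodic extensions of $g_0$, which form an equicontinuous family after rescaling. We obtain $g$ with $\|g\|\le\|g_0\|+1$ and $\int_\Sigma|gh-1|\le\gamma^2/(4A')$.

By \eqref{eq:mean}, $|\int_IhgF|\ge\gamma^2/4$. Take $Q=4\gamma^{-2}gZPQ_1$, so that $WQ=4\gamma^{-2}gF$. Then $Q\in\T_d$ with $d=d_1+2m+4r+d_0\le(1+\epsilon)D+1+4r+d_0$.
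\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W\ne0$. Apply Lemma~\ref{lem:eq} with the parity of $N-1$, so that $Q\in\T_d\subset\T_{N-1}$. Lemma~\ref{lem:growth}(i), with $R=\pi/T$ and $J$ a component of $\Sigma$, gives $\|W\|\sup_{|\omega|\le\pi/T}|Q|\le C^D$. Together with \eqref{eq:dual}, this proves \eqref{eq:stable}. The first assertion is the case $L=2K$.
\end{proof}

An exponential constant in \eqref{eq:stable} cannot be avoided. For the sinc kernel, $T=1$ and $\tau=0$, the problem is that of recovering a polynomial from its Fourier coefficients \cite{HG}. This is exponentially ill-conditioned when $N=O(L)$ \cite{AHS}.

\bpara{Irregular Samples.} Inside a fixed window, the position of the samples does not matter.

\begin{corollary}\label{cor:irregular}
Fix a band-filling kernel, $\tau$, $R>0$ and $0<\epsilon\le1$. For all large $K$, the values of $y$ at any $N\ge(2+\epsilon)K$ distinct points of $[t_\star-R,t_\star+R]$ determine $s$.
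\end{corollary}

\begin{proof}
Let $W\in\E(2K,\tau)$ with $\|W\|=1$, and suppose that $u$ in \eqref{eq:u} has $N=\lceil(2+\epsilon)K\rceil$ zeros in $[-R,R]$. Lemma~\ref{lem:eq}, with $T=0$ and $\epsilon/4$, gives a polynomial $Q$ of degree at most $d=(2+\epsilon/2)K+O(1)$ with $|\int hWQ|\ge1$. Its coefficients are at most $C^K$ by Lemma~\ref{lem:growth}(i). Since $|\int hW\omega^j|=|u^{(j)}(0)|$, we get $\max_{j\le d}|u^{(j)}(0)|\ge C^{-K}$.

On the other hand, $|u(z)|\le\|h\|_1e^{\pi|z|}$. Dividing out the $N$ zeros and using the maximum principle on $|z|=N+R$ gives $|u(z)|\le(C/N)^N$ for $|z|\le1$. Cauchy's estimate then yields $|u^{(j)}(0)|\le C^NN^{d-N}$ for $j\le d$. As $N-d\ge\epsilon K/2-O(1)$, the two bounds conflict for large $K$.
\end{proof}

\bpara{Explicit Counts.} If the spectral phase has bounded variation, no asymptotics are needed and the support of $h$ is unrestricted.

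\begin{theorem}[Phase Criterion]\label{thm:explicit}
Let $h=|h|e^{i\vartheta}$ almost everywhere, with $\Var\vartheta\le V<\infty$. For all $K$, $\tau$ and $T\in(0,1]$, the samples determine $s$ whenever
\[
N\ge2K+\big\lfloor\tau+\min\{2K,\tau\}+V/\pi\big\rfloor .
\]
\end{theorem}

\begin{proof}
Let $0\ne W\in\E(2K,\tau)$, and take $\varphi$ from Lemma~\ref{lem:phase}. Apply Lemma~\ref{lem:sign} to $\varphi+\vartheta$. For some $\alpha$, the integer $\nu(\alpha)$ is at most $D-1+V/\pi$, and hence at most $N-1$. The resulting $Q\in\T_{N-1}$ satisfies
\[
\re\Big(e^{i\alpha}\int_IhWQ\Big)=\int_I|hW|\,Q\cos(\varphi+\vartheta+\alpha)>0 .
\]
By \eqref{eq:dual}, $\Smp W\neq0$.
\end{proof}

For example, if $h\ge0$ and $\tau<1/2$, exactly $2K$ samples suffice. Next take $\psi_M$ with $T=1$, and delay the window by $(M-1)/2$. This makes $h$ an element of $\T_{M-1}$, so $V=\pi(M-1)$ is admissible by Lemma~\ref{lem:phase}. Hence
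\[
N\ge2K+M-1+\big\lfloor\tau+\min\{2K,\tau\}\big\rfloor
\]
samples determine all spikes in the interval, on or off the grid. Unlike Theorem~\ref{thm:pb}, this count involves $\tau$, and it must. For the sinc kernel, a spike one step beyond the window is invisible, so $N>\tau-1$ is necessary. The term $M$ is needed too: for $\sinc(t-\frac{M-1}2)+\sinc(t+\frac{M-1}2)$, a spike at $t_\star$ is invisible to $M-2$ samples.

\bpara{Arbitrary Spectra.} With no assumption on $h$, the count stays linear but the factor $2$ can be lost.

\begin{theorem}[All Kernels]\label{thm:all}
Fix $T\in(0,1]$.
\begin{enumerate}
\item[(a)] For every kernel there are $A=A(T,|\Sigma|)$ and $N_0=N_0(T,h)$ such that, for all $K$ and $\tau$, $N\ge A(K+\tau)+N_0$ samples determine $s$.
\item[(b)] For all $A\ge2$ and $\tau>0$ there is a kernel for which $\lceil AK\rceil$ samples fail to determine $s$, for infinitely many $K$.
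\end{enumerate}
\end{theorem}

\begin{proof}
(a) Rescaling $\omega$ by $T$ reduces the claim to $T=1$. Let $W\in\E(2K,\tau)$ with $\|W\|=1$, let $n=\lceil2K+\tau\rceil$, and fix $\eta\in(0,\frac12)$. We construct $Q\in\T_d$, with $d$ even and $d=O_\eta(n)$, such that
\begin{equation}\label{eq:one}
\|WQ-1\|_{L^2(I)}=O(\sqrt\eta).
\end{equation}

The function $f=W\cos^{2n}(\omega/2)$ vanishes to order $2n$ at $\pm\pi$. By Lemma~\ref{lem:growth}(i) and Cauchy's estimate, $\|f^{(2n)}\|\le(Cn)^{2n}$. Integrating by parts, its $j$th Fourier coefficient is at most $(Cn/|j|)^{2n}$. The partial sum $P\in\T_{2k}$ of order $k=an$ therefore satisfies $\|f-P\|\le2a(C/a)^{2n}$. For a large integer $a=a(\eta)$, this is at most $\kappa:=\eta^{4n}$.

By (T), $|f|\ge\eta^{3n}\ge\kappa/\eta$ outside a set of measure $O(\eta)$, and there $|P|\ge\kappa/(2\eta)$. Put $S=|P|^2+\kappa^2\in\T_{4k}$ and $U=\overline Pf/S$. Then
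\[
|U-1|\le\frac{\kappa|P|+\kappa^2}{|P|^2+\kappa^2},
\]
which is at most $2$ everywhere and at most $4\eta$ outside that set. So $\|U\|\le3$ and $\|U-1\|_2=O(\sqrt\eta)$.

Let $l=\lceil k/\eta\rceil$. The space $S\T_{2l}$ has codimension $4k$ in $\T_{2l+4k}$. In $L^2(I,d\omega/2\pi)$, the squared distances from $S\T_{2l}$ to the $2l+4k+1$ orthonormal exponentials of $\T_{2l+4k}$ thus add up to $4k$. One of them is at most $2\eta$. Dividing by that exponential gives $\Lambda\in\T_{4l+4k}$ with $\|\Lambda S-1\|_2=O(\sqrt\eta)$. The filter $Q=\Lambda\overline P\cos^{2n}(\omega/2)$ has $WQ=\Lambda SU$, which proves \eqref{eq:one}.

Choose $\eta$, depending only on $|\Sigma|$, so that the norm in \eqref{eq:one} is at most $|\Sigma|^{1/2}/2$. Then $|\int_\Sigma WQ|\ge|\Sigma|/2$ and $\|WQ\|_2\le4$. The spaces $\T_{d_0}$ with $d_0$ of either fixed parity have dense union in $L^2(|h|^2d\omega)$. So there is $g\in\T_{d_0}$, with $d_0$ of the parity of $N-1$ and bounded in terms of $h$, such that $\|gh-\mathbf 1_\Sigma\|_2\le|\Sigma|/16$. It follows that $|\int_IhWQg|\ge|\Sigma|/4$. By \eqref{eq:dual}, $\Smp W\ne0$ once $N>d+d_0$.

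(b) Let $N=\lceil AK\rceil$ with $K\ge\tau$. For $W\in\E(2K,\tau)$, let $Y_W$ be the space of functions $f(v)=(WQ)(\pi\cos v)\,\pi\sin v$ with $Q\in\T_{N-1}$. Write $H(v)=h(\pi\cos v)$, and let $\|\cdot\|_2$ be the norm of $L^2(0,\pi)$. Then $H\in L^2$ implies $h\in L^2$, and $\Smp W=0$ exactly when $H$ annihilates $Y_W$, that is, $\int_0^\pi Hf=0$ on $Y_W$. By Lemma~\ref{lem:growth}(ii), there is $b=b(A)\ge1$ with
\begin{equation}\label{eq:b}
|f(v+iy)|\le bKe^{bK|y|}\|f\|_2\qquad(f\in Y_W,\ |y|\le1).
\end{equation}
Put $\eta=1/(2b)$. Suppose that $H\in L^2$ is supported on a finite union $S\subset(0,\pi)$ of closed intervals with $0<|S|<\eta$, and that it annihilates a finite-dimensional space $X$ of entire functions. We show that an arbitrarily small change of $H$ keeps these properties and adds a space $Y_W$ to $X$, with $K$ as large as we wish.

Choose $\rho<1/e$ so that the closed $\rho$-neighborhood of $S$ lies in $(0,\pi)$ and has measure less than $\eta$. For large $K$, it contains fewer than $2K$ points $v$ of the grid $(\eta/K)\mathbb Z$. Hence some non-zero combination $W$ of $2K$ distinct exponentials in $\E(2K,\tau)$ vanishes at all the corresponding points $\pi\cos v$. Every $f\in Y_W$ then has at least $4b\rho K-1$ zeros within distance $\rho$ of each point of $S$. Jensen's formula on discs of radius $e\rho$, with \eqref{eq:b}, gives
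\[
\sup_S|f|\le\epsilon_K\|f\|_2,\qquad\epsilon_K=bKe^{1-b\rho K}\to0 .
\]
Let $z=x+f$ with $x\in X$ and $f\in Y_W$. All norms on $X$ are equivalent, so
\[
\|x\|_2\le C_X\|x\|_{L^2(S)}\le C_X(\|z\|_2+\epsilon_K\|f\|_2).
\]
For large $K$ this implies $\|f\|_2\le2(1+C_X)\|z\|_2$. The functional $z\mapsto\int Hz=\int Hf$ thus has norm $O(\epsilon_K)$ on $X+Y_W$.

Let $E\subset(0,\pi)$ consist of many equal, equally spaced closed intervals of total length $\eta'=(\eta-|S|)/2$. If they are numerous enough, Riemann sums give $\|z\|_{L^2(E)}^2\ge\frac{\eta'}{2\pi}\|z\|_2^2$ on the finite-dimensional space $X+Y_W$. The functional is then represented by some $\Delta\in L^2(E)$ with $\|\Delta\|_2=O(\epsilon_K)$, where the implied constant does not depend on $K$. The function $H-\Delta$ annihilates $X+Y_W$ and is supported on $S\cup E$, which has measure less than $\eta$.

Start from the indicator $H_0$ of a short interval and $X=\{0\}$. Iterate with increasing $K$, keeping the $j$th change below $4^{-j}\|H_0\|_2$. The limit is non-zero and annihilates every $Y_W$ that was added. Each such $W$ is the difference of two $K$-sparse signals with equal samples.
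\end{proof}

\bpara{Recovery Algorithm.} Let $N\ge(2+\epsilon)K$ with $0<\epsilon\le1$, and put
\[
\ell=\lceil\epsilon K/4\rceil,\qquad L=2K+2\ell,\qquad\gamma=3^K\Big(\frac{3\tau}{2K}\Big)^{\ell}.
\]
The scaled moments of the spikes are $\mu_j=\sum_ka_kz_k^j$, where $z_k=x_k/K$. Expanding $W$ in a Taylor series, the samples with noise $\mathbf e$ are
\[
\mathbf u=\sum_{j\ge0}\mu_j\mathbf b_j+\mathbf e,\qquad\mathbf b_j=\Smp\big[(-iK\omega)^j/j!\big].
\]
The vectors $\mathbf b_j$ are known: they are scaled samples of $\psi^{(j)}$. Let $\mathbf B=[\mathbf b_0,\dots,\mathbf b_{L-1}]$, with pseudo-inverse $\mathbf B^+$. The algorithm predicts the leakage caused by the moments of order $L$ and higher, and subtracts it. Start from $\hat{\boldsymbol\mu}=\mathbf 0\in\mathbb C^L$ and repeat the following steps.
\begin{enumerate}
\item Solve the convex problem
\[
\min_{\mathbf q\in\mathbb C^K,\ \|\mathbf q\|_1\le\gamma}\ \max_{0\le l<K}\Big|\hat\mu_{l+K+\ell}-\sum_{j<K}q_j\hat\mu_{l+j}\Big| .
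\]
\item Extend $\hat{\boldsymbol\mu}$ by $\hat\mu_{l+K+\ell}=\sum_{j<K}q_j\hat\mu_{l+j}$ for $l\ge K+\ell$.
\item Replace $\hat{\boldsymbol\mu}$ by $\mathbf B^+\big(\mathbf u-\sum_{j\ge L}\hat\mu_j\mathbf b_j\big)$.
\end{enumerate}
Fitting a norm-constrained filter to data is familiar from adaptive denoising \cite{HJNO}. Here the delay $\ell$ makes the admissible norm $\gamma$ very small.

\begin{theorem}[Global Convergence]\label{thm:alg}
Fix a band-filling kernel, $T$, $\tau$ and $\epsilon$. For all large $K$ and every signal $s$, the estimate after $r$ iterations satisfies
\[
\max_{j<L}|\hat\mu_j-\mu_j|\le2^{-r}\max_{j<L}|\mu_j|+C^K\|\mathbf e\|_2 .
\]
Without noise, the iterates converge to the exact moments, from which Prony's method returns $s$.
\end{theorem}

\begin{proof}
For large $K$ we have $L\le3K$ and $N\ge(1+\epsilon/10)L+N_0(h,\epsilon/10)$, so \eqref{eq:stable} holds on $\E(L,0)$, the polynomials of degree less than $L$. Their coefficients are at most $C^K\|W\|$ by Lemma~\ref{lem:growth}(i), and $K^j/j!\ge3^{-L}$ for $j<L$. Hence $\mathbf B$ is injective and $\|\mathbf B^+\mathbf v\|_\infty\le C^K\|\mathbf v\|_2$. Also $\sum_j\|\mathbf b_j\|_2\le C^K$ by \eqref{eq:parseval}.

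We have $|z_k|\le\rho:=\tau/(2K)\le1/3$ for large $K$. Let $n\ge K+\ell$, and interpolate $z^n$ at $z_0,\dots,z_{K-1}$ in Newton's form. The divided difference of order $j$ is at most $\binom nj\rho^{n-j}$. So the coefficient vector $\mathbf q^{(n)}$ of the interpolant satisfies
\begin{equation}\label{eq:newton}
z_k^n=\sum_{j<K}q_j^{(n)}z_k^j\ \text{ for all }k,\qquad
\|\mathbf q^{(n)}\|_1\le\sum_{j<K}\binom nj\rho^{n-j}2^j\le3^K(3\rho)^{n-K}\le\gamma .
\end{equation}
Note that $\gamma$ tends to zero faster than any exponential in $K$. In particular, we may assume $\gamma\le1/4$.

Let $\Delta=\max_{j<L}|\hat\mu_j-\mu_j|$ at the start of an iteration. The vector $\mathbf q^{(K+\ell)}$ is feasible in Step 1, with value at most $(1+\gamma)\Delta$. For the minimizer $\mathbf q$, the residuals
\[
r_l=\mu_{l+K+\ell}-\sum_{j<K}q_j\mu_{l+j}
\]
therefore satisfy $|r_l|\le2(1+\gamma)\Delta\le3\Delta$ for $l<K$. The sequence $r_l$ is a linear combination of the sequences $z_k^l$, so \eqref{eq:newton} gives $|r_l|\le3\gamma\Delta$ for $l\ge K+\ell$. For such $l$, Step 2 yields
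\[
\mu_{l+K+\ell}-\hat\mu_{l+K+\ell}=r_l+\sum_{j<K}q_j(\mu_{l+j}-\hat\mu_{l+j}).
\]
By induction, $|\mu_n-\hat\mu_n|\le4\gamma\Delta\le\Delta$ for all $n\ge L$. After Step 3 the error is thus at most $C^K(4\gamma\Delta+\|\mathbf e\|_2)$, which is at most $\Delta/2+C^K\|\mathbf e\|_2$ for large $K$.
\end{proof}

\section{Cram\'er--Rao Bounds for $K$ Spikes}

Let the samples be corrupted by white circular complex Gaussian noise of variance $\sigma^2$, and let all $c_k\ne0$. The real parameters are $t_k$, $\re c_k$ and $\im c_k$. Their Fisher information matrix is $\mathbf J_N=\frac2{\sigma^2}\re(\mathbf G^H\mathbf G)$, where $\mathbf G$ is the Jacobian of the noiseless samples. Let $\mathbf J_\infty$ be its counterpart for the infinite grid, and let $\mathsf{CRB}(t_k)$ be the diagonal entry of $\mathbf J_N^{-1}$ belonging to $t_k$. Put
\[
B_k=\frac{\sigma^2}{|c_k|^2}\prod_{j\ne k}\Big(\frac K{t_k-t_j}\Big)^4 .
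\]

\begin{theorem}[Information in a Short Window]\label{thm:crb}
Fix a band-filling kernel, $T$, $\tau$ and $0<\epsilon\le1$. There are $N_1$ and $C$ such that the following holds for every $K$, every $N\ge(2+\epsilon)K+N_1$ and every configuration of spikes. The matrix $\mathbf J_N$ is invertible, and
\[
C^{-K}\mathbf J_\infty\preceq\mathbf J_N\preceq\mathbf J_\infty,\qquad\mathsf{CRB}(t_k)\le C^KB_k .
\]
If the numbers $c_k\xi_\theta(t_k)$ all have the same phase modulo $\pi$, then also $\mathsf{CRB}(t_k)\ge C^{-K}B_k$.
\end{theorem}

\begin{proof}
A direction $\mathbf v$ in parameter space corresponds, linearly and bijectively, to increments $\dot t_j\in\mathbb R$ and $\dot a_j\in\mathbb C$. It satisfies
\[
\mathbf v^\top\mathbf J_N\mathbf v=\frac2{\sigma^2}\|\Smp W_{\mathbf v}\|_2^2,\qquad
W_{\mathbf v}=\sum_j(\dot a_j-i\omega a_j\dot t_j)e^{-i\omega x_j}\in\E(2K,\tau),
\]
and $W_{\mathbf v}\ne0$ when $\mathbf v\ne\mathbf 0$. Invertibility and the matrix inequalities follow from \eqref{eq:parseval} and \eqref{eq:stable}, the latter with $\epsilon/2$. Moreover, $\mathsf{CRB}(t_k)=\max_{\mathbf v\ne\mathbf 0}\dot t_k^2/(\mathbf v^\top\mathbf J_N\mathbf v)$.

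Let $\Pi_k=\prod_{j\ne k}(x_k-x_j)^2$ and $p(x)=(x-x_k)\prod_{j\ne k}(x-x_j)^2$. Then
\[
\big[p(i\partial_\omega)W_{\mathbf v}\big](0)=\sum_j\big(\dot a_jp(x_j)+a_j\dot t_jp'(x_j)\big)=a_k\dot t_k\Pi_k .
\]
The coefficients of $p$ are at most $C^K$. Cauchy's estimate, Lemma~\ref{lem:growth}(i) and \eqref{eq:stable} give
\[
|c_k\dot t_k|\,\Pi_k\le C^K(2K-1)!\,\|\Smp W_{\mathbf v}\|_2 .
\]
Since $((2K-1)!)^2=e^{O(K)}K^{4(K-1)}$, the upper bound follows.

Now suppose that every $a_j$ lies in $e^{i\alpha}\mathbb R$. Let $W$ be $e^{i\alpha}$ times the divided difference of $x\mapsto e^{-i\omega x}$ at the doubled nodes $x_0,x_0,\dots,x_{K-1},x_{K-1}$. In this divided difference, the derivative at $x_j$ has coefficient $1/\Pi_j$. So $W=W_{\mathbf v}$ with the real increments $\dot t_j=e^{i\alpha}/(a_j\Pi_j)$. The Hermite--Genocchi formula gives $\|W\|\le\pi^{2K-1}/(2K-1)!$, and \eqref{eq:parseval} gives the lower bound.
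\end{proof}

The dependence on the separations agrees with the known behavior of clustered spikes under Fourier measurements \cite{Lee,BGY}; see also \cite{WLJC}. Theorem~\ref{thm:crb} shows that it persists for every band-filling kernel with a nearly minimal number of time-domain samples. Replacing $C^KB_k$ by $B_k$ amounts to multiplying all separations by a bounded factor when $K\ge2$, so the short window costs a bounded factor in resolution.

\section{Conclusion}

For spikes in a fixed known interval, every band-filling kernel attains the parameter count $2K$ asymptotically, and every non-zero bandlimited kernel of finite energy needs only $O(K)$ samples. Algebraic identities, such as the one satisfied by the sinc, are therefore not required for exact time-domain recovery.

The results have limits. The thresholds in Theorems~\ref{thm:main} and~\ref{thm:alg} depend on the kernel and are not explicit. Our noise bounds grow exponentially with $K$, and we have not tested the algorithm numerically. We also do not know whether the term $\min\{2K,\tau\}$ can be removed from Theorems~\ref{thm:main} and~\ref{thm:explicit}. This would follow if Lemma~\ref{lem:phase} held with $\Var\varphi\le\pi(L-1+\tau)$. Kernels that are not bandlimited, and sampling below the Nyquist rate of the kernel, are left for future work.

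\end{document}
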